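\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asst}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bet}{\boldsymbol{\eta}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE\bf A Short Proof that Kernel Instrumental Regression\\ is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong $L_2$ error bound of \citet{mlcg} for the \emph{kernel instrumental variable} (KIV) estimator, with or without identification. The proof treats Stage~2 as a ridge regression on the features that it actually uses, and rests on one comparison of norms. It needs no intermediate estimator, no perturbation of inverse operators and no operator monotonicity. The resulting bound is also sharper. It holds for an arbitrary first stage, and its first-stage term is smaller by a factor $\sqrt\lambda$, where $\lambda$ is the ridge parameter. Fewer first-stage samples therefore suffice for the optimal rate. Finally, we obtain the matching lower bound from the Cauchy--Schwarz and Hoeffding inequalities, without a packing argument.
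\end{abstract}

\section{Introduction}
In \emph{nonparametric instrumental variable} (NPIV) regression \citep{newey}, an outcome $Y$, a regressor $X$ and an instrument $Z$ are related by
\begin{equation}\label{eq:npiv}
Y=h_0(X)+U,\qquad \E[U\mid Z]=0 .
\end{equation}
The data determine $h_0$ only through the equation $\E[h(X)\mid Z]=\E[Y\mid Z]$, which is typically ill-posed and may have many solutions. The KIV estimator of \citet{singh} solves it in a reproducing kernel Hilbert space (RKHS). Stage~1 predicts the kernel features of $X$ from $Z$, and Stage~2 runs a ridge regression of $Y$ on the predicted features.

\medskip\noindent
The main theorem of \citet[Theorem~3]{mlcg} bounds the $L_2(X)$ distance between KIV and the solution of least RKHS norm. Together with their lower bound, it shows that KIV is minimax optimal. Its proof passes through more than a dozen intermediate statements. We show that it follows directly from the normal equations of Stage~2. Our contributions are as follows.
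\begin{itemize}
\item \textbf{A direct proof of the upper bound.} We prove the theorem in its explicit finite-sample form, over its whole range of parameters (Theorems~\ref{th:main} and~\ref{th:mlcg}). The only results quoted are Bernstein's inequalities for vectors and for operators, both of which the original proof also uses.
\item \textbf{A smaller first-stage term.} Stage~1 enters through a single number, its mean squared error at the Stage~2 instruments. This gives one formula for all sample allocations and a lower sufficient first-stage sample size (Corollary~\ref{cor:rates}).
\item \textbf{An elementary lower bound.} A change of measure replaces the Gilbert--Varshamov lemma and Fano's method, and gives an exponentially small exceptional probability (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Related Works}
Minimax $L_2$ rates for NPIV go back to \citet{hall} and \citet{chenreiss}. For KIV, \citet{singh} adapt the analysis of distribution regression by \citet{szabo} and obtain rates in a pseudo-metric. The closest work to ours is \citet{mlcg}, and the setting, the assumptions and the optimal rate are theirs. They compare KIV with an oracle estimator that knows the true features, and the oracle with a population ridge solution. The first comparison needs perturbation bounds for inverse covariance operators and a separate bound on the RKHS norm of the oracle. The second transfers the assumptions from the covariance of the regressor to the covariance induced by the instrument. That transfer uses the L\"owner--Heinz theorem, the operator Jensen inequality and a comparison of compressed resolvents. We need none of these steps. We keep their way of handling the noise, by Bernstein's inequality conditionally on the instruments, and our bound \eqref{eq:hs} plays the role of their mixed effective dimension.

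Later work extends the theory. \citet{shen} allow observed covariates. \citet{baquet} allow Hilbert-valued outcomes, spectral filters in Stage~2, misspecified targets and general two-sided link conditions. Their analysis appeals to the Heinz--Kato theorem, and their Theorem~1 retains both the requirement that the first-stage error be $O(\lambda)$ and the amplification of that error found by \citet{mlcg}. We do not treat these extensions.

The ideas that we combine have precedents. Expanding a ridge estimator around its target, given the design, is standard \citep[see e.g.,][]{hsu}. A one-sided comparison between the design covariance and the covariance that defines the loss is used for covariate shift \citep{ma}. Measuring all errors through one reference operator is the principle of regularization in Hilbert scales \citep{natterer,nair}. The $\lambda^{-1/2}$ sensitivity of Tikhonov regularization is familiar from deterministic inverse problems \citep{engl}. For the lower bound, we use the hard models of \citet{mlcg} with signs in place of bits. Small-ball probabilities replace packings in \citet{duchi} and \citet{cgz}, and a change of measure replaces Fano's inequality in \citet{vj}.

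\section{Background}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the norm of a Hilbert space or the operator norm, and $\|\cdot\|_{S_2}$ the Hilbert--Schmidt norm. We write $\cN(A)$ for the null space of $A$, $A+\lambda$ for $A+\lambda\operatorname{Id}$, and $A\preceq B$ when $B-A$ is positive semi-definite. The operator $f\otimes g$ maps $h$ to $\langle g,h\rangle f$. The standard basis of $\R^n$ is $b_1,\dots,b_n$.

\subsection{Reproducing Kernel Hilbert Spaces and Conditional Mean Embedding}
Let $X$ and $Z$ take values in $E_X$ and $E_Z$, with laws $\pi_X$ and $\pi_Z$. Let $\cH_X$ and $\cH_Z$ be RKHSs on these spaces, with canonical feature maps $\phi_X$ and $\phi_Z$.

\begin{asst}\label{as:rkhs}
The spaces $\cH_X,\cH_Z$ are separable, the feature maps are measurable, and $\|\phi_X(X)\|\le1$ and $\|\phi_Z(Z)\|\le 1$ almost surely.
\end{asst}

\noindent
{\bf Covariance operators.} The operator $C_X\doteq\E[\phi_X(X)\otimes\phi_X(X)]$ satisfies $\Tr C_X\le1$ and
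\[
\|f\|_{L_2(X)}=\|C_X^{1/2}f\|\le\|f\|,\qquad f\in\cH_X .
\]
Let $\mu_{X,1}\ge\mu_{X,2}\ge\cdots$ be its positive eigenvalues. We normalize the eigenfunctions $e_{X,i}$ to be orthonormal in $L_2(X)$, so that $(\mu_{X,i}^{1/2}e_{X,i})_i$ is an orthonormal basis of $\cN(C_X)^\perp\subseteq\cH_X$. The same notation applies to $Z$.

\medskip\noindent
{\bf Interpolation norms.} For $\beta>0$ and $f=\sum_i a_ie_{X,i}\in L_2(X)$, set $\|f\|_\beta^2\doteq\sum_i a_i^2\mu_{X,i}^{-\beta}$. The norm is infinite if $f$ has no such expansion, and it is defined likewise on $L_2(Z)$. For $F:E_Z\to\cH_X$ and an orthonormal basis $(d_j)$ of $\cH_X$, set $\|F\|_\beta^2\doteq\sum_j\|\langle F(\cdot),d_j\rangle\|_\beta^2$. This is the vector-valued interpolation norm of \citet{li}, written in coordinates.

\medskip\noindent
{\bf Conditional mean embedding.} Let $F_*(z)\doteq\E[\phi_X(X)\mid Z=z]$ and $C_F\doteq\E[F_*(Z)\otimes F_*(Z)]$. Then $\|F_*(Z)\|\le1$ almost surely, and $\E[f(X)\mid Z]=\langle f,F_*(Z)\rangle$ for $f\in\cH_X$. Conditional expectation contracts $L_2$ norms, so $C_F\preceq C_X$. We exclude the degenerate case $C_F=0$.

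\section{Instrumental Variable Estimation with RKHS}

\begin{asst}\label{as:exist}
Some $h\in\cH_X$ satisfies $\langle h,F_*(Z)\rangle=\E[Y\mid Z]$ almost surely.
\end{asst}
\noindent
Since $\E\langle f,F_*(Z)\rangle^2=\|C_F^{1/2}f\|^2$, the solutions form a translate of $\cN(C_F)$. The target $h_*$ is the solution of least norm, which is the one orthogonal to $\cN(C_F)$. Let $P$ be the orthogonal projection onto $\cN(C_F)^\perp$, and let $Q\doteq\operatorname{Id}-P$. As $\E\|QF_*(Z)\|^2=\Tr(QC_FQ)=0$, we have
\begin{equation}\label{eq:Q}
Qh_*=0,\qquad QF_*(Z)=0\quad\text{almost surely}.
\end{equation}
Set $c_F\doteq1$ in the identified case $Q=0$, and $c_F\doteq0$ otherwise.

\subsection{The KIV Estimator}
The data are two independent i.i.d.\ samples, $\cD_1=\{(\tilde z_i,\tilde x_i)\}_{i=1}^m$ and $\cD_2=\{(z_i,y_i)\}_{i=1}^n$.

\medskip\noindent
{\bf Stage~1.} A \emph{filter of qualification $\rho$} is a family of functions $g_\xi:[0,\infty)\to[0,\infty)$ such that $\xi^{1-s}x^sg_\xi(x)$ for $s\in[0,1]$, and $\xi^{-s}x^s|1-xg_\xi(x)|$ for $s\in[0,\rho]$, are bounded uniformly in $s$, $\xi$ and $x\in[0,1]$. KIV estimates $F_*$ by
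\[
\hat F_\xi(\cdot)\doteq\Big(\frac1m\sum_{i=1}^m\phi_X(\tilde x_i)\otimes\phi_Z(\tilde z_i)\Big)\,
g_\xi\Big(\frac1m\sum_{i=1}^m\phi_Z(\tilde z_i)\otimes\phi_Z(\tilde z_i)\Big)\phi_Z(\cdot).
\]

\noindent
{\bf Stage~2.} Given a measurable map $\hat F:E_Z\to\cH_X$ and $\lambda>0$, let
\begin{equation}\label{eq:kiv}
\hat h_\lambda\doteq\argmin_{h\in\cH_X}\frac1n\sum_{i=1}^n\big(y_i-\langle h,\hat F(z_i)\rangle\big)^2+\lambda\|h\|^2 .
\end{equation}
The KIV estimator $\hat h_{\lambda,\xi}$ is the case $\hat F=\hat F_\xi$.

\section{Ill-posedness}

\begin{asst}[Link condition]
For some $\gamma\ge1$ and $R\in(0,1]$,
\begin{equation}\label{as:link}
R\,\|C_X^{\gamma/2}f\|\le\|C_F^{1/2}f\|,\qquad f\in\cN(C_F)^\perp.\tag{LINK}
\end{equation}
\end{asst}
\noindent
Requiring $R\le1$ loses nothing, because decreasing $R$ weakens the condition. We use \eqref{as:link} once, to control the norm $\|Wf\|$ on $\cN(C_F)^\perp$, where
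\[
W\doteq(C_X^\gamma+\lambda)^{1/2}.
\]
The loss, the smoothness of the target and the eigenvalue decay are all expressed through $C_X$. Since $W$ is a function of $C_X$, comparing them with $W$ takes only scalar inequalities (Appendix~\ref{app:link}).

\section{Minimax Optimal Learning Rates}

\subsection{Assumptions for Stage~1}

\begin{asst}
There are exponents $0<p_Z\le\alpha_Z\le1$ and $\beta_Z>\alpha_Z$, and constants $\overline c_Z,A_Z,B_Z$, such that
\begin{gather}
\mu_{Z,i}\le\overline c_Z\,i^{-1/p_Z}\quad\text{for all }i,\tag{EVDZ}\label{as:evdz}\\
\|f\|_{L_\infty(Z)}\le A_Z\|f\|_{\alpha_Z}\quad\text{for all }f\in L_2(Z),\tag{EMBZ}\label{as:embz}\\
\|F_*\|_{\beta_Z}\le B_Z.\tag{SRCZ}\label{as:srcz}
\end{gather}
\end{asst}
\noindent
Like \citet{mlcg}, we take the first-stage rate from the literature. It is used only in Corollary~\ref{cor:rates}.

\begin{theorem}[{\citealp[Theorem~4]{spectral}}]\label{th:stage1}
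Suppose that Assumption~\ref{as:rkhs}, \eqref{as:evdz}, \eqref{as:embz} and \eqref{as:srcz} hold, and that the filter has qualification $\rho\ge\max\{1,\beta_Z/2\}$. If $\xi_m=\Theta(m^{-1/(\beta_Z+p_Z)})$, then
\[
\|\hat F_{\xi_m}-F_*\|_{L_2(Z;\cH_X)}^2=O_P(m^{-\nu}),\qquad \nu\doteq\frac{\beta_Z}{\beta_Z+p_Z}.
\]
\end{theorem}

\subsection{Assumptions for Stage~2}

\begin{asst}\label{as:stage2}
There are exponents $p_X\in(0,1]$ and $\beta_X\ge1$, and constants $\overline c_X,B_X,\sigma,L$, such that
\begin{gather}
\mu_{X,i}\le\overline c_X\,i^{-1/p_X}\quad\text{for all }i,\tag{EVDX}\label{as:evd}\\
\|h_*\|_{\beta_X}\le B_X,\tag{SRCX}\label{as:src}\\
\E\big[|Y-\langle h_*,F_*(Z)\rangle|^q\mid Z\big]\le\tfrac12q!\,\sigma^2L^{q-2}\quad\text{for all integers }q\ge2.\tag{MOM}\label{as:mom}
\end{gather}
\end{asst}
\noindent
Because $h_*\in\cN(C_F)^\perp\subseteq\cN(C_X)^\perp$, condition \eqref{as:src} says that $h_*=C_X^{(\beta_X-1)/2}w$ with $\|w\|\le B_X$. In particular $\|h_*\|\le B_X$. Set $c_X\doteq\overline c_X^{\,p_X}/(1-p_X)$ if $p_X<1$, and $c_X\doteq1$ if $p_X=1$. Finally, let
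\[
\ell_\lambda\doteq\log\Big(2e\,\Tr\big(C_F(C_F+\lambda)^{-1}\big)\frac{\|C_F\|+\lambda}{\|C_F\|}\Big).
\]
We have $\ell_\lambda\ge1$, and $\ell_\lambda=O(\log(1/\lambda))$ as $\lambda\to0$ because the trace is at most $1/\lambda$. Our main bound makes no assumption on the first stage. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:rkhs} and~\ref{as:exist}, \eqref{as:link}, \eqref{as:evd}, \eqref{as:src} and \eqref{as:mom} hold, with $1\le\beta_X\le\gamma+1$. Fix a measurable $\hat F:E_Z\to\cH_X$, $\tau\ge1$, $\lambda\in(0,1]$ and $n\ge8\tau\ell_\lambda/\lambda$, and define $\theta\ge0$ by
\[
\theta^2\doteq\frac1{n\lambda}\sum_{i=1}^n\|\hat F(z_i)-F_*(z_i)\|^2 .
\]
Then, with probability at least $1-6e^{-\tau}$,
\[
\|\hat h_\lambda-h_*\|_{L_2(X)}\le J(1+\theta)^2\Big(\lambda^{\frac{\beta_X}{2\gamma}}+\sqrt{\frac\tau n}\,\lambda^{-\frac{\gamma+p_X-1}{2\gamma}}+\sqrt\tau\,\theta\,\lambda^{\frac{c_F}{2\gamma}}\Big),
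\]
where $J\doteq3R^{-2}(B_X+L+\sigma+\sigma\sqrt{c_X})$.
\end{theorem}
\noindent
A scalar Chernoff bound for $\theta$ turns this into the main theorem of \citet{mlcg}, in the following stronger form.

\begin{theorem}[Upper bound for KIV]\label{th:mlcg}
Add \eqref{as:embz} to the assumptions of Theorem~\ref{th:main}. Condition on $\cD_1$, and write $\varepsilon_2\doteq\|\hat F_\xi-F_*\|_{L_2(Z;\cH_X)}$ and $\varepsilon_\alpha\doteq\|\hat F_\xi-F_*\|_{\alpha_Z}$. Let $\tau\ge1$, $\lambda\in(0,1]$ and $c_0>0$ satisfy
\begin{equation}\label{eq:size}
n\ge8\tau\ell_\lambda/\lambda,\qquad \varepsilon_2+\sqrt{\tau/n}\;\varepsilon_\alpha\le c_0\sqrt\lambda .
\end{equation}
Then, with probability at least $1-7e^{-\tau}$ over $\cD_2$,
\begin{equation}\label{eq:mlcg}
\|\hat h_{\lambda,\xi}-h_*\|_{L_2(X)}\le J_0\,\tau\,\lambda^{\frac{c_F}{2\gamma}-\frac12}\Big(\varepsilon_2+\frac{\varepsilon_\alpha}{\sqrt n}\Big)+J_1\Big(\lambda^{\frac{\beta_X}{2\gamma}}+\sqrt{\frac\tau n}\,\lambda^{-\frac{\gamma+p_X-1}{2\gamma}}\Big),
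\end{equation}
where $J_0$ and $J_1$ depend only on $J$, $A_Z$ and $c_0$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
In the explicit form given in their Appendix~E, Theorem~3 of \citet{mlcg} bounds the same error, with probability at least $1-12e^{-\tau}$, by
\[
J_0\,\tau\,\lambda^{\frac{c_F}{2\gamma}-1}\Big(\varepsilon_2+\frac{\varepsilon_\alpha}{\sqrt n}\Big)\big(\|\bar h_\lambda\|+1\big)
+J_1\Big(\lambda^{\frac{\beta_X}{2\gamma}}+\sqrt{\frac\tau n}\,\lambda^{-\frac{\gamma+p_X-1}{2\gamma}}+\frac\tau n\lambda^{\frac1{2\gamma}-1}\Big).
\]
Here $\bar h_\lambda$ is the oracle estimator, that is, \eqref{eq:kiv} with $\hat F=F_*$. This expression dominates \eqref{eq:mlcg} term by term. Their conditions for ``$n,m$ large enough'' include $n\ge8\tau\ell_\lambda/\lambda$ and $\max\{\varepsilon_2,\sqrt{\tau/n}\,\varepsilon_\alpha\}\le c\lambda$, with $c$ depending on $A_Z,B_Z,\alpha_Z,\beta_Z$. These imply \eqref{eq:size} with $c_0=2c$. Theorem~\ref{th:mlcg} therefore contains their theorem.
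\end{remark}

\begin{corollary}[Learning rates]\label{cor:rates}
Suppose that the assumptions of Theorems~\ref{th:stage1} and~\ref{th:main} on the model and the filter hold. Let $m=n^a$ with $a>0$, take $\xi_m$ as in Theorem~\ref{th:stage1}, and set $D\doteq\beta_X+\gamma+p_X-1$. If $\lambda_n=\Theta(n^{-t})$ with
\[
0<t\le\gamma\min\Big\{\frac1D,\ \frac{a\nu}{\beta_X+\gamma-c_F}\Big\},
\]
then $\|\hat h_{\lambda_n,\xi_m}-h_*\|_{L_2(X)}^2=O_P(n^{-t\beta_X/\gamma})$. In particular, $\lambda_n=\Theta(n^{-\gamma/D})$ gives the rate $O_P(n^{-\beta_X/D})$ whenever
\[
a\ge a_*\doteq\frac{\beta_X+\gamma-c_F}{\nu D}.
\]
\end{corollary}

\begin{remark}[First-stage sample size]
The threshold in Corollary~1 of \citet{mlcg} is at least $(\beta_X+2\gamma-c_F)/(\nu D)=a_*+\gamma/(\nu D)$, so that corollary follows as well. We do not claim that $a_*$ is sharp.
\end{remark}

\noindent
The lower bound needs two-sided versions of the link and eigenvalue conditions.

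\begin{asst}\label{as:lower}
There are $\gamma\ge1$, $p_X\in(0,1)$, positive constants $R_0,R_1,\underline c_X,\overline c_X$, and a law $\pi_{X,Z}$ with marginal $\pi_X$, such that
\begin{gather}
R_0C_X^\gamma\preceq C_F\preceq R_1C_X^\gamma,\tag{LINK+}\label{as:linkp}\\
\underline c_X\,i^{-1/p_X}\le\mu_{X,i}\le\overline c_X\,i^{-1/p_X}\quad\text{for all }i\ge1.\tag{EVDX+}\label{as:evdp}
\end{gather}
\end{asst}

\begin{theorem}[Minimax lower bound]\label{th:lower}
Suppose that Assumptions~\ref{as:rkhs} and~\ref{as:lower} hold. Let $\beta_X\ge1$, $B_X,\sigma,L>0$ and $D\doteq\beta_X+\gamma+p_X-1$. There is $J_2>0$, depending only on these parameters and the constants in the assumptions, with the following property. For all $m,n\ge1$ and every estimator $\hat h=\hat h(\cD_1,\cD_2)$, some model \eqref{eq:npiv} with $(X,Z)\sim\pi_{X,Z}$ satisfies Assumption~\ref{as:exist}, \eqref{as:src}, \eqref{as:mom} and
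\[
\PP\Big(\|\hat h-h_*\|_{L_2(X)}^2\ge J_2\,n^{-\beta_X/D}\Big)\ge1-\exp\big(-n^{p_X/D}/32\big).
\]
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:lower}. It follows that, for any $r,\tau>0$ and all large $n$, the squared error is at least $\tau J_2n^{-\beta_X/D}$ with probability at least $1-\tau^{1/r}$. Indeed, this is vacuous for $\tau\ge1$, and for $\tau<1$ it holds once $\exp(-n^{p_X/D}/32)\le\tau^{1/r}$. This recovers Theorem~4 of \citet{mlcg}.

\section{Conclusion}
The strong-norm theory of KIV reduces to one fact: on $\cN(C_F)^\perp$, the regularized empirical norm of Stage~2 controls the norm defined by $C_X^\gamma+\lambda$. The bias, the variance and the first-stage error on that subspace all follow from it. Outside that subspace, the estimator is a linear combination of first-stage errors. Our argument uses the closed form of ridge regression, and we leave other Stage~2 filters open. We also do not settle the question of \citet{mlcg} on whether $m\asymp n$ suffices for the minimax rate.

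\newpage
\appendix
\section*{Appendices}
Appendix~\ref{app:link} contains the scalar estimates on $W$. Appendix~\ref{app:main} proves Theorem~\ref{th:main} and deduces Theorem~\ref{th:mlcg} and Corollary~\ref{cor:rates}. Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:aux} states the two Bernstein inequalities. From here on we drop the subscript $X$ from $\beta_X$, $p_X$, $B_X$, $\mu_{X,i}$ and $e_{X,i}$.

\section{Link Condition}\label{app:link}

\begin{lemma}\label{lem:W}
Let $A\doteq C_X^{1/2}W^{-1}$. Under \eqref{as:evd} and \eqref{as:src} with $1\le\beta\le\gamma+1$,
\begin{gather}
\|A\|\le\lambda^{\frac1{2\gamma}-\frac12},\qquad \|W^{-1}h_*\|\le B\lambda^{\frac{\beta-1}{2\gamma}-\frac12},\label{eq:op}\\
\|A\|_{S_2}^2\le c_X\lambda^{-\frac{\gamma+p-1}{\gamma}}.\label{eq:hs}
\end{gather}
\end{lemma}

\begin{proof}
For $\mu\ge0$ and $0\le s\le\gamma$,
\[
\frac{\mu^s}{\mu^\gamma+\lambda}\le(\mu^\gamma+\lambda)^{s/\gamma-1}\le\lambda^{s/\gamma-1}.
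\]
The choices $s=1$ and $s=\beta-1$ give \eqref{eq:op}. With $t\doteq\lambda^{1/\gamma}$, the choice $s=1$ also gives
\[
\|A\|_{S_2}^2=\sum_i\frac{\mu_i}{\mu_i^\gamma+\lambda}\le\frac1\lambda\sum_i\min\{\mu_i,t\}.
\]
If $p=1$, the last sum is at most $\Tr C_X\le1$. If $p<1$, it equals
\[
\int_0^t\#\{i:\mu_i>x\}\,dx\le\int_0^t(\overline c_X/x)^p\,dx=c_Xt^{1-p}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Analysis Outline}
Let $\eta_i\doteq y_i-\langle h_*,F_*(z_i)\rangle$. Define operators $\Phi,\hat\Phi,\Delta:\cH_X\to\R^n$ and vectors $\by,\bet\in\R^n$ by
\[
\Phi f\doteq\frac{(\langle f,F_*(z_i)\rangle)_i}{\sqrt n},\qquad
\hat\Phi f\doteq\frac{(\langle f,\hat F(z_i)\rangle)_i}{\sqrt n},\qquad
\Delta\doteq\hat\Phi-\Phi,\qquad
\by\doteq\frac{(y_i)_i}{\sqrt n},\qquad
\bet\doteq\frac{(\eta_i)_i}{\sqrt n}.
\]
Then
\begin{equation}\label{eq:model}
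\by=\hat\Phi h_*-\Delta h_*+\bet,\qquad \|\Delta\|\le\|\Delta\|_{S_2}=\theta\sqrt\lambda .
\end{equation}
With $S\doteq\hat\Phi^*\hat\Phi+\lambda$ and $K\doteq\hat\Phi\hat\Phi^*+\lambda$, the ridge estimator \eqref{eq:kiv} has the usual primal and dual forms
\[
\hat h_\lambda=S^{-1}\hat\Phi^*\by=\hat\Phi^*K^{-1}\by .
\]
Since $Qh_*=0$,
\begin{equation}\label{eq:split}
\|\hat h_\lambda-h_*\|_{L_2(X)}\le\underbrace{\|C_X^{1/2}P(\hat h_\lambda-h_*)\|}_{\text{identified component}}+\underbrace{\|Q\hat h_\lambda\|}_{\text{null component}} .
\end{equation}
We bound the first term with the primal form and the second with the dual form.

\subsection{Detailed Proof}
Write $v\doteq\sqrt{\tau/n}\,\lambda^{-\frac{\gamma+p-1}{2\gamma}}$. Note that $2\sqrt{\tau/n}\le\sqrt\lambda$, because $n\lambda\ge8\tau$.

\medskip\noindent
\textbf{Step 1: Concentration.} Apply Theorem~\ref{th:opbern} to $\zeta_i=w_i\otimes w_i$, where $w_i\doteq(C_F+\lambda)^{-1/2}F_*(z_i)$. As $\|w_i\|^2\le1/\lambda$, we may take $c=1/\lambda$ and $V=\lambda^{-1}C_F(C_F+\lambda)^{-1}$, for which $\|V\|\le1/\lambda$ and $g=\ell_\lambda$. Since $n\ge8\tau\ell_\lambda/\lambda$, with probability at least $1-2e^{-\tau}$ we have
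\[
\|(C_F+\lambda)^{-1/2}(\Phi^*\Phi-C_F)(C_F+\lambda)^{-1/2}\|\le\tfrac16+\tfrac12=\tfrac23,
\]
and therefore
\begin{equation}\label{eq:cov}
C_F+\lambda\preceq3(\Phi^*\Phi+\lambda).
\end{equation}
Next, let $M:\R^n\to\cH_X$ be an operator that depends only on $z_1,\dots,z_n$. Given these points, the $\eta_i$ are independent, centered and satisfy \eqref{as:mom}. So Theorem~\ref{th:vecbern} applies conditionally to $M\bet=n^{-1/2}\sum_i\eta_iMb_i$, with $s=\sigma\|M\|_{S_2}/\sqrt n$ and $c=L\max_i\|Mb_i\|/\sqrt n$. With probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:noise}
\|M\bet\|\le\sigma\sqrt{2\tau/n}\;\|M\|_{S_2}+L\sqrt{\tau\lambda}\,\max_i\|Mb_i\| .
\end{equation}
We work on the event where \eqref{eq:cov} holds and \eqref{eq:noise} holds for the two operators $M_1,M_2$ defined below. It has probability at least $1-6e^{-\tau}$.

\medskip\noindent
\textbf{Step 2: Comparison of norms.} For every $f\in\cH_X$,
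\begin{align*}
R\,\|WPf\|&\le\big(\|C_F^{1/2}f\|^2+\lambda\|f\|^2\big)^{1/2}
&&\text{by \eqref{as:link} and $C_F^{1/2}P=C_F^{1/2}$}\\
&\le\sqrt3\,\big(\|\Phi f\|^2+\lambda\|f\|^2\big)^{1/2}
&&\text{by \eqref{eq:cov}}\\
&\le\sqrt3\,\big(\|S^{1/2}f\|+\|\Delta f\|\big)
&&\text{by the triangle inequality in $\R^n\oplus\cH_X$}\\
&\le\sqrt3\,(1+\theta)\|S^{1/2}f\|
&&\text{by \eqref{eq:model} and $\sqrt\lambda\|f\|\le\|S^{1/2}f\|$.}
\end{align*}
In other words,
\begin{equation}\label{eq:key}
\Gamma\doteq WPS^{-1/2}\quad\text{satisfies}\quad\|\Gamma\|\le\kappa\doteq\sqrt3\,(1+\theta)/R .
\end{equation}

\medskip\noindent
\textbf{Step 3: Identified component.} The primal form and \eqref{eq:model} give
\[
\hat h_\lambda-h_*=S^{-1}\big(\hat\Phi^*\bet-\hat\Phi^*\Delta h_*-\lambda h_*\big).
\]
Let $\Psi\doteq S^{-1/2}\hat\Phi^*$, which has norm at most $1$ because $\hat\Phi^*\hat\Phi\preceq S$. By definition $C_X^{1/2}PS^{-1/2}=A\Gamma$. Also $S^{-1/2}h_*=\Gamma^*W^{-1}h_*$, because $Ph_*=h_*$. Hence
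\[
C_X^{1/2}P(\hat h_\lambda-h_*)=\underbrace{A\Gamma\Psi\bet}_{\text{noise}}-\underbrace{A\Gamma\Psi\Delta h_*}_{\text{Stage 1}}-\underbrace{\lambda A\Gamma\Gamma^*W^{-1}h_*}_{\text{bias}} .
\]
For the last two terms, multiply the bounds in \eqref{eq:op}, \eqref{eq:model} and \eqref{eq:key}:
\[
\|A\Gamma\Psi\Delta h_*\|\le\kappa B\,\theta\lambda^{\frac1{2\gamma}},\qquad
\lambda\|A\Gamma\Gamma^*W^{-1}h_*\|\le\kappa^2B\,\lambda^{\frac\beta{2\gamma}} .
\]
For the noise, take $M_1\doteq A\Gamma\Psi$. Since $\|\hat\Phi^*b_i\|\le\|\Phi^*b_i\|+\|\Delta\|\le n^{-1/2}+\theta\sqrt\lambda$,
\[
\|M_1\|_{S_2}\le\kappa\|A\|_{S_2},\qquad
\|M_1b_i\|\le\kappa\,\lambda^{\frac1{2\gamma}-1}\big(n^{-1/2}+\theta\sqrt\lambda\big).
\]
Insert these in \eqref{eq:noise}, and use \eqref{eq:hs} and $\sqrt{\tau/n}\,\lambda^{\frac1{2\gamma}-\frac12}\le v$. Adding the three terms gives
\begin{equation}\label{eq:Ppart}
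\|C_X^{1/2}P(\hat h_\lambda-h_*)\|\le\kappa^2B\lambda^{\frac\beta{2\gamma}}+\kappa\big(\sigma\sqrt{2c_X}+L\big)v+\kappa(B+L)\sqrt\tau\,\theta\lambda^{\frac1{2\gamma}} .
\end{equation}
If $c_F=1$, then $Q=0$ and the theorem follows.

\medskip\noindent
\textbf{Step 4: Null component.} By \eqref{eq:Q}, $Q\hat\Phi^*=Q\Delta^*$ almost surely. With $M_2\doteq Q\Delta^*K^{-1}$, the dual form and \eqref{eq:model} give
\[
Q\hat h_\lambda=M_2\hat\Phi h_*-M_2\Delta h_*+M_2\bet .
\]
We have $\|K^{-1}\|\le\lambda^{-1}$ and $\|K^{-1}\hat\Phi\|\le\|K^{-1/2}\|\le\lambda^{-1/2}$. Hence $\|M_2\|_{S_2}\le\theta/\sqrt\lambda$ and $\|M_2\hat\Phi\|\le\theta$. The first two terms thus have norms at most $\theta B$ and $\theta^2B$. By \eqref{eq:noise} and $\|M_2b_i\|\le\|M_2\|_{S_2}$, the third has norm at most $(\sigma+L\sqrt\tau)\theta$. Therefore
\begin{equation}\label{eq:Qpart}
\|Q\hat h_\lambda\|\le(1+\theta)(B+L+\sigma)\sqrt\tau\,\theta .
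\end{equation}
Substituting \eqref{eq:Ppart} and \eqref{eq:Qpart} in \eqref{eq:split}, and using $\lambda^{\frac1{2\gamma}}\le1$ and $\sqrt3+1\le3$, proves the theorem for $c_F=0$. \qed

\subsection{Proof of Theorem~\ref{th:mlcg}}
Since $e^x\le1+2x$ on $[0,1]$, i.i.d.\ variables $T_1,\dots,T_n$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{i=1}^nT_i\Big)\le\exp(2n\,\E T_1).
\end{equation}
By Markov's inequality, $\sum_iT_i\le2n\,\E T_1+\tau$ with probability at least $1-e^{-\tau}$.

Apply \eqref{as:embz} to each coordinate of $\hat F_\xi-F_*$ and sum the squares. This gives $\|\hat F_\xi(Z)-F_*(Z)\|\le A_Z\varepsilon_\alpha$ almost surely. If $A_Z\varepsilon_\alpha=0$, then $\theta=0$. Otherwise take $T_i\doteq\|\hat F_\xi(z_i)-F_*(z_i)\|^2/(A_Z\varepsilon_\alpha)^2$. In both cases, with probability at least $1-e^{-\tau}$, we have $\lambda\theta^2\le2\varepsilon_2^2+\tau A_Z^2\varepsilon_\alpha^2/n$. By \eqref{eq:size},
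\[
\theta\le(2+A_Z)\lambda^{-1/2}\big(\varepsilon_2+\sqrt{\tau/n}\,\varepsilon_\alpha\big)\le(2+A_Z)c_0 .
\]
Theorem~\ref{th:main} now gives \eqref{eq:mlcg}, with $J_1\doteq J(1+(2+A_Z)c_0)^2$ and $J_0\doteq(2+A_Z)J_1$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}
Since $t\le\gamma/D<1$, the conditions $\lambda_n\le1$ and $n\ge8\tau\ell_{\lambda_n}/\lambda_n$ hold for each fixed $\tau$ and all large $n$. The inequality $t\le\gamma/D$ also gives $n^{-1}\lambda_n^{-(\gamma+p-1)/\gamma}=O(\lambda_n^{\beta/\gamma})$. Next, $\E[\theta^2\mid\cD_1]=\varepsilon_2^2/\lambda_n$. Markov's inequality, Theorem~\ref{th:stage1} and the second constraint on $t$ yield
\[
\theta^2=O_P(n^{-a\nu}/\lambda_n)=O_P\big(\lambda_n^{(\beta-c_F)/\gamma}\big).
\]
Thus $\theta=O_P(1)$ and $\theta^2\lambda_n^{c_F/\gamma}=O_P(\lambda_n^{\beta/\gamma})$. Theorem~\ref{th:main}, applied conditionally on $\cD_1$ with $\tau$ arbitrarily large, shows that the squared error is $O_P(\lambda_n^{\beta/\gamma})$. \qed

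\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Let $s\doteq\min\{\sigma,L\}$ and $k\doteq\lceil n^{p/D}\rceil$, and set
\[
b\doteq\min\Big\{\frac{\underline c_X^{\,\beta}\min\{B^2,s^2\}}{2^{\beta/p}},\ \frac{s^2}{32R_1\overline c_X^{\,\gamma-1}}\Big\},\qquad
\delta\doteq\big(b\,k^{-1-\beta/p}\big)^{1/2}.
\]
For $\omega\in\{-1,1\}^k$, consider the model
\[
h_\omega\doteq\delta\sum_{i=1}^k\omega_ie_{k+i},\qquad (X,Z)\sim\pi_{X,Z},\qquad Y=\langle h_\omega,F_*(Z)\rangle+sG,
\]
where $G$ is standard normal and independent of $(X,Z)$. Let $\PP_\omega$ be the law of $(\cD_1,\cD_2)$ in this model, and let $\PP_0$ be the law when $h_\omega$ is replaced by $0$.

\medskip\noindent
\textbf{Step 1: The models are admissible.} We have $\E[Y-h_\omega(X)\mid Z]=0$. By \eqref{as:linkp}, $h_\omega\in\cN(C_X)^\perp=\cN(C_F)^\perp$, so $h_*=h_\omega$. Condition \eqref{as:mom} holds because $\E|G|^q\le q!/2$ for $q\ge2$. Since $\mu_i\le1\le\beta$, condition \eqref{as:evdp} gives
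\[
\|h_\omega\|^2\le\|h_\omega\|_\beta^2\le k\delta^2\mu_{2k}^{-\beta}\le\min\{B^2,s^2\}.
\]
So \eqref{as:src} holds, and $u_\omega(Z)\doteq\langle h_\omega,F_*(Z)\rangle/s$ lies in $[-1,1]$ almost surely.

\medskip\noindent
\textbf{Step 2: Likelihood ratio.} By \eqref{as:linkp}, \eqref{as:evdp} and $n\le k^{D/p}$,
\[
n\,\E u_\omega(Z)^2\le\frac{nR_1\delta^2}{s^2}\sum_{i=1}^k\mu_{k+i}^{\gamma-1}\le\frac n{32}\,k^{-(\beta+\gamma-1)/p}\le\frac k{32}.
\]
The sample $\cD_1$ and the points $z_i$ have the same law under $\PP_\omega$ and $\PP_0$. Hence
\[
\Lambda_\omega\doteq\frac{d\PP_\omega}{d\PP_0}=\prod_{i=1}^n\exp\Big(\frac{u_\omega(z_i)y_i}s-\frac{u_\omega(z_i)^2}2\Big).
\]
Integrating out the Gaussian $y_i$ and using \eqref{eq:mgf}, we get $\E_0\Lambda_\omega^2=\E\exp\big(\sum_iu_\omega(z_i)^2\big)\le e^{k/16}$.

\medskip\noindent
\textbf{Step 3: Change of measure.} Let $\mathcal E_\omega$ be the event $\|\hat h-h_\omega\|_{L_2(X)}^2<k\delta^2/4$. By Bessel's inequality,
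\[
\|\hat h-h_\omega\|_{L_2(X)}^2\ge\delta^2\,\#\big\{i\le k:\ \omega_i\ne\operatorname{sign}\langle\hat h,e_{k+i}\rangle_{L_2(X)}\big\},
\]
with the convention $\operatorname{sign}0=1$. For fixed data and uniformly random $\omega$, this count is binomial with parameters $(k,1/2)$. By Hoeffding's inequality, it is below $k/4$ with probability at most $e^{-k/8}$. Averaging over the data under $\PP_0$ shows that some $\omega$ has $\PP_0(\mathcal E_\omega)\le e^{-k/8}$. For this $\omega$, the Cauchy--Schwarz inequality gives
\[
\PP_\omega(\mathcal E_\omega)=\E_0[\Lambda_\omega\mathbf 1_{\mathcal E_\omega}]\le\big(e^{k/16}e^{-k/8}\big)^{1/2}=e^{-k/32}.
\]
Finally, $n^{p/D}\le k\le2n^{p/D}$, so $k\delta^2/4\ge J_2n^{-\beta/D}$ with $J_2\doteq2^{-\beta/p}b/4$. \qed

\section{Auxiliary Results}\label{app:aux}
In both statements, $H$ is a separable Hilbert space.

\begin{theorem}[Bernstein's inequality for vectors; \citealp{pinelis}]\label{th:vecbern}
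Let $\zeta_1,\dots,\zeta_n$ be independent centered random vectors in $H$ with $\sum_i\E\|\zeta_i\|^q\le\frac12q!\,s^2c^{q-2}$ for all integers $q\ge2$. For each $\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
\Big\|\sum_{i=1}^n\zeta_i\Big\|\le s\sqrt{2\tau}+2c\tau .
\]
\end{theorem}

\noindent
The second inequality goes back to \citet{minsker}. We use the form in \citet[Theorem~27]{fischer}. Its application to an empirical covariance in Step~1 of Appendix~\ref{app:main} follows their Lemma~17.

\begin{theorem}[Bernstein's inequality for operators]\label{th:opbern}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators on $H$. Suppose that $\|\zeta_1\|\le c$ almost surely, and that $\E\zeta_1^2\preceq V$ for a nonzero trace class operator $V$. Set $g\doteq\log(2e\Tr V/\|V\|)$. For each $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta_1\Big\|\le\frac{4\tau cg}{3n}+\sqrt{\frac{2\tau\|V\|g}{n}} .
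\]
\end{theorem}

\end{document}
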